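\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Corollary}{Corollary}

\begin{document}

\title{Worst-Case Domain of Fixed-time Stability\\ under Persistently Exciting Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine the domain of fixed-time stability (FxTS) that can be certified from the Lyapunov inequality $\dot V\le-\alpha_1(t)V^{\gamma_1}-\alpha_2(t)V^{\gamma_2}+\delta_1(t)V$, with arbitrary exponents $0<\gamma_2<1<\gamma_1$, when only integrals of the coefficients are known. The gains $\alpha_1,\alpha_2$ are nonnegative, with positive lower bounds on their integrals over every window of length $L$. The integral of $\delta_1$ over any interval is at most a given nonnegative multiple of its length plus a constant. We give an explicit ratio $r$ such that the systems in this class are globally FxTS with a common time bound if and only if $r<1$. For $r\ge1$, we find exactly which sub-level sets of $V$ admit a common time bound. We compute the worst-case settling time to within one window length, and exactly when the window condition is replaced by pointwise positive lower bounds on the gains. The theorem of Garg and Panagou, which requires constant coefficients and $\gamma_1+\gamma_2=2$, is recovered as $L\to0$. We apply the results to vanishing disturbances of unbounded intensity and to reaching a goal set under time-varying input constraints.
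\end{abstract}

\section{Introduction}
A common way to steer a system to a goal is to impose a control Lyapunov function inequality as a constraint of a quadratic program (QP) \cite{ames}. Input bounds can make this constraint infeasible, so it is relaxed by a slack variable. What the controller guarantees then depends on how much slack the Lyapunov inequality tolerates. For tasks with a deadline, the relevant guarantees are finite-time stability \cite{bhat} and fixed-time stability (FxTS) \cite{polyakov}, in which one time bound serves all initial states.

Garg and Panagou \cite{GP} studied this question for the inequality $\dot V\le-\alpha_1V^{\gamma_1}-\alpha_2V^{\gamma_2}+\delta_1V$ with constant coefficients and $\gamma_1+\gamma_2=2$ (see also \cite{GAP}). They proved global FxTS when $\delta_1/(2\sqrt{\alpha_1\alpha_2})<1$, and FxTS on explicit sub-level sets otherwise. The authors in \cite{hu} allow other exponents when $\delta_1<\min\{\alpha_1,\alpha_2\}$, and \cite{aldana,chen} refine settling-time estimates for related inequalities. For constant coefficients, the best bound is always the integral obtained by separating variables \cite{lu}. This method is lost when the coefficients vary independently in time. The work in \cite{nguyen} gives sufficient conditions for positive time-varying gains, and \cite{khan} admits a linear disturbance term provided that the gains dominate it at every instant. Fixed-time convergence has also been obtained under persistent excitation in parameter identification \cite{rios}, and under intermittent control with a given average control rate \cite{xue}. Integral conditions on a sign-changing linear coefficient are used for asymptotic stability in \cite{zhou}.

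To our knowledge, neither the exact threshold nor the exact domain is known when the two gains may vanish independently while the linear term destabilizes. We find both, for arbitrary exponents $0<\gamma_2<1<\gamma_1$, assuming that the nonnegative gains are persistently exciting over a common window of length $L$ and that $\delta_1$ is bounded on average by a nonnegative constant. Substituting mean values into the ratio of \cite{GP} gives a false criterion. Instead, we compare every trajectory with the iterates of one explicit scalar map, and show that periodic pulses realize these iterates up to an arbitrarily small error (Theorem~\ref{th:main}). This also determines the worst-case settling time up to an additive $L$, a gap that we do not close. For gains bounded below pointwise, we obtain that time exactly (Theorem~\ref{th:point}). Throughout, optimality refers to the class of all systems satisfying the hypotheses; a particular system may do better.

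\section{Mathematical Preliminaries}
\noindent\textbf{Notations}: We write $\mathbb R_+=[0,\infty)$ and $s_+=\max\{s,0\}$. The Euclidean norm is $\|\cdot\|$, and $\|K\|_P$ is the $\ell^P$ operator norm of a matrix $K$. The $j$-th iterate of a map $\Phi$ is $\Phi^j$. Given $0<\gamma_2<1<\gamma_1$, we set
\[
q=\gamma_1-1,\quad p=1-\gamma_2,\quad \theta=\frac{p}{p+q},\quad \kappa=\frac{pq}{p+q},\quad \mu=\frac1{\min\{p,q\}},
\]
so that $\kappa=q\theta=p(1-\theta)$.

We work with the system
\begin{equation}\label{eq:sys}
\dot x=f(t,x),\qquad t\ge0,\quad x\in\mathbb R^n,
\end{equation}
where $f$ satisfies the Carath\'eodory conditions and $f(t,0)=0$. Solutions need not be unique. The origin is \emph{FxTS on a neighborhood $D$ with time $T$} if it is Lyapunov stable and every solution starting in $D$ is zero for all $t\ge T$. Let $V:\mathbb R^n\to\mathbb R_+$ be continuously differentiable, positive definite and proper, and suppose that for almost all $t$ and all $x$,
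\begin{equation}\label{eq:lyap}
\nabla V(x)^Tf(t,x)\le-\alpha_1(t)V(x)^{\gamma_1}-\alpha_2(t)V(x)^{\gamma_2}+\delta_1(t)V(x).
\end{equation}
The coefficients are always locally integrable, with $\alpha_1,\alpha_2\ge0$. The result that we extend reads as follows, with a negative $\delta_1$ replaced by zero.

\begin{Lemma}[{\cite[Theorem 1]{GP}}]\label{lem:GP}
Let \eqref{eq:sys} be autonomous with unique solutions, and let \eqref{eq:lyap} hold with $p=q=1/\mu$ and constants $\alpha_1,\alpha_2>0$, $\delta_1\ge0$. Put $r_0=\delta_1/(2\sqrt{\alpha_1\alpha_2})$. If $r_0<1$, the origin is FxTS on $\mathbb R^n$ with time $\mu\arccos(-r_0)/\sqrt{\alpha_1\alpha_2(1-r_0^2)}$. If $r_0\ge1$ and $0<k<1$, it is FxTS on
\[
\Big\{x\;\Big|\;V(x)^{1/\mu}\le k\,\frac{\delta_1-\sqrt{\delta_1^2-4\alpha_1\alpha_2}}{2\alpha_1}\Big\}\quad\text{with time}\quad\frac{\mu k}{(1-k)\sqrt{\alpha_1\alpha_2}}.
\]
\end{Lemma}

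A \emph{subsolution} is a locally absolutely continuous function $v\ge0$ such that, almost everywhere,
\begin{equation}\label{eq:scalar}
\dot v\le-\alpha_1(t)v^{1+q}-\alpha_2(t)v^{1-p}+\delta_1(t)v.
\end{equation}
It is an \emph{exact solution} if equality holds. Along \eqref{eq:sys}, the function $V(x(t))$ is a subsolution. Since $v(t)\le v(s)\exp\int_s^t\delta_1$ for $t\ge s$, solutions of \eqref{eq:sys} exist on $\mathbb R_+$ and stay at the origin once they reach it. If $v$ is a subsolution and $w$ is an exact solution, then $\frac{d}{dt}(v-w)_+\le\delta_1(v-w)_+$. Hence an exact solution is determined by its initial value and dominates every subsolution that starts below it.

Exact solutions occur in every dimension. Indeed, for $1<\eta<1/p$ the \emph{extremal system}
\begin{equation}\label{eq:ext}
V(x)=\|x\|^\eta,\qquad f(t,x)=\frac{x}{\eta}\big(\delta_1(t)-\alpha_1(t)V(x)^q-\alpha_2(t)V(x)^{-p}\big),\qquad f(t,0)=0,
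\end{equation}
is continuous in $x$ and satisfies \eqref{eq:lyap} with equality.

Fix a class of coefficients and $v_0\in(0,\infty]$. The \emph{worst-case settling time} $T^*(v_0)\in[0,\infty]$ is the supremum of the time taken to reach the origin, over all pairs $(f,V)$ satisfying \eqref{eq:lyap} with coefficients in the class and all solutions with $V(x(0))\le v_0$. By the preceding remarks, it equals the supremum of the vanishing times of the exact solutions with $v(0)\le v_0$.

For one given set of coefficients, vanishing is decided by an operator norm. Put
\[
\Delta(t)=\int_0^t\delta_1,\qquad \rho_1=q\alpha_1e^{q\Delta},\qquad \rho_2=p\alpha_2e^{-p\Delta},\qquad P=1+\frac pq=\frac1{1-\theta}.
\]
Let $\lambda$ be the measure $\rho_1\,dt$ plus a point mass $v_0^{-q}$ at $0$, with no point mass if $v_0=\infty$. Let $\Lambda(v_0,T)$ be the norm of the Hardy operator $\varphi\mapsto\int_{[0,t]}\varphi\,d\lambda$ from $L^P([0,T],\lambda)$ to $L^P([0,T],\rho_2\,dt)$.

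\begin{Lemma}\label{lem:hardy}
Every subsolution with $v(0)\le v_0$ satisfies $v(T)=0$ if and only if $\Lambda(v_0,T)\ge1$.
\end{Lemma}

\noindent This is a form of the classical correspondence between Riccati equations and Hardy inequalities \cite{beesack,dosly}. Since we need it with weights that may vanish, a proof is included in Appendix~\ref{app:hardy}.

\section{Main results}
We now assume only that there are constants $L,A_1,A_2>0$, $M\ge0$ and $\bar\delta$ such that
\begin{align}
\int_t^{t+L}\alpha_i(\tau)\,d\tau&\ge A_i &&\text{for all } t\ge0,\ i=1,2,\label{eq:PE}\\
\int_s^t\delta_1(\tau)\,d\tau&\le\bar\delta(t-s)+M &&\text{for all } t\ge s\ge0.\label{eq:avg}
\end{align}
Condition \eqref{eq:PE} is persistent excitation. It does not require the two gains ever to be positive together. Condition \eqref{eq:avg} allows $\delta_1$ to be unbounded and to change sign.

\vspace{2pt}
\noindent\textbf{FxTS conditions with persistently exciting gains}: Let $\bar\delta\ge0$, and define
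\begin{equation}\label{eq:r}
b=qA_1,\qquad a=pA_2e^{-pM},\qquad \Gamma=b^\theta a^{1-\theta},\qquad E=e^{\kappa\bar\delta L},\qquad r\coloneqq\frac{E-1}{\Gamma}.
\end{equation}
Consider the continuous nondecreasing maps on $[0,\infty]$ given by
\[
\Phi_1(v)=(v^{-q}+b)^{-1/q},\qquad \Phi_2(v)=(v^p-a)_+^{1/p},\qquad \Phi(v)=\Phi_1\big(\Phi_2(e^{\bar\delta L}v)\big).
\]
Thus $\Phi(0)=0$ and $\Phi(\infty)=b^{-1/q}$. Let $N(v)$ be the least $j$ with $\Phi^j(v)=0$, and let $N(v)=\infty$ if there is none. The main theorem rests on two lemmas. The first compares an arbitrary subsolution with the iterates of $\Phi$.

\begin{Lemma}\label{lem:window}
Assume \eqref{eq:PE} and \eqref{eq:avg} with $\bar\delta\ge0$. If $v$ is a subsolution on $[0,t]$ and $j=(\lfloor t/L\rfloor-1)_+$, then
\[
v(t)\le e^{M+2\bar\delta L}\,\Phi^j(v(0)).
\]
\end{Lemma}

The second counts the iterates. To state it, let
\[
Q(U)=(1+bU^q)^\theta(1+aU^{-p})^{1-\theta},\qquad U>0.
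\]
The derivative of $\ln Q$ with respect to $\ln U$ is $\kappa\big(\frac{bU^q}{1+bU^q}-\frac{aU^{-p}}{1+aU^{-p}}\big)$. So $Q$ decreases strictly from $\infty$ to its minimum $1+\Gamma$, attained where $bU^q=aU^{-p}=\Gamma$, and then increases strictly.
\begin{itemize}
\item If $r\ge1$, that is, $E\ge1+\Gamma$, let $U_*$ be the smallest root of $Q(U)=E$, and put $R\coloneqq\Phi_1(U_*)$.
\item If $r<1$, there is a nondegenerate triangle with sides $1$, $E$ and $\min\{\Gamma,E\}$. Let $\beta$ and $\omega$ be the angles opposite the second and the third side, respectively.
\end{itemize}

\begin{Lemma}\label{lem:count}
Let $\bar\delta\ge0$.
\begin{itemize}
\item[(i)] If $r<1$, then $\Phi(v)\le v$ for all $v$, and $N(\infty)\le1+\lceil\beta/\omega\rceil$, with equality when $p=q$.
\item[(ii)] If $r\ge1$, then $\Phi(R)=R$, $\Phi(v)<v$ for $0<v<R$, and $N(k^\mu R)\le\big\lceil\frac{k}{(1-k)\Gamma}\big\rceil$ for $0<k<1$. If $r>1$, then also $\Phi(v)>v$ for all $v>R$ sufficiently close to $R$.
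\end{itemize}
\end{Lemma}

\noindent The two lemmas are proved in Appendices~\ref{app:window} and~\ref{app:count}. They lead to the main result.

\begin{Theorem}\label{th:main}
Let $0<\gamma_2<1<\gamma_1$ and $\bar\delta\ge0$. Consider the class of systems satisfying \eqref{eq:lyap} with coefficients that obey \eqref{eq:PE} and \eqref{eq:avg}, and let $r$ be given by \eqref{eq:r}.
\begin{itemize}
\item[(i)] For every system in the class and every $0<k<1$, the origin is FxTS on $D$ with time $T$, where
\begin{equation}\label{eq:DT}
D=\begin{cases}\mathbb R^n; & r<1,\\[2pt] \{x\;|\;V(x)\le k^\mu R\}; & r\ge1,\end{cases}
\qquad
T=\begin{cases}L\big(2+\big\lceil\frac\beta\omega\big\rceil\big); & r<1,\\[4pt] L\big(1+\big\lceil\frac{k}{(1-k)\Gamma}\big\rceil\big); & r\ge1.\end{cases}
\end{equation}
Solutions starting in $D$ satisfy $V(x(t))\le e^{M+2\bar\delta L}V(x(0))$ for all $t\ge0$.
\item[(ii)] For every $v_0\in(0,\infty]$, the worst-case settling time satisfies
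\begin{equation}\label{eq:two}
N(v_0)L\le T^*(v_0)\le(N(v_0)+1)L.
\end{equation}
\item[(iii)] The threshold and the domain are exact: $T^*(\infty)<\infty$ if and only if $r<1$, and for $r\ge1$, $T^*(v_0)<\infty$ if and only if $v_0<R$. If $r>1$ and $R<v_0<\infty$, the class contains a system with $L$-periodic, piecewise constant coefficients whose solutions with $V(x(0))=v_0$ do not converge to the origin.
\end{itemize}
\end{Theorem}

\begin{proof}
We first prove the upper bounds. If $N(v_0)<\infty$ and $V(x(0))\le v_0$, then Lemma~\ref{lem:window} at $t=(N(v_0)+1)L$ gives $V(x(t))=0$. This is the right inequality in \eqref{eq:two}, and Lemma~\ref{lem:count} turns it into the times in \eqref{eq:DT}. For $x(0)\in D$, Lemma~\ref{lem:count} gives $\Phi^j(V(x(0)))\le V(x(0))$ for all $j$. Lemma~\ref{lem:window} then yields the stated bound on $V(x(t))$. This bound implies Lyapunov stability because $V$ is positive definite and proper, so (i) holds.

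Next, we construct the worst case. Let $0<\varepsilon<L/4$, and split $[L-4\varepsilon,L)$ into consecutive intervals $J_1,\dots,J_4$ of length $\varepsilon$. Define $L$-periodic coefficients by
\[
(\alpha_1,\alpha_2,\delta_1)=\begin{cases}
(0,\,0,\,\bar\delta) & \text{on }[0,L-4\varepsilon),\\
(0,\,0,\,M/\varepsilon) & \text{on }J_1,\\
(0,\,A_2/\varepsilon,\,0) & \text{on }J_2,\\
(0,\,0,\,-M/\varepsilon) & \text{on }J_3,\\
(A_1/\varepsilon,\,0,\,0) & \text{on }J_4.
\end{cases}
\]
By periodicity, \eqref{eq:PE} holds with equality. The pulses on $J_1$ and $J_3$ form the derivative of a function with values in $[0,M]$, and the remaining part of $\delta_1$ is at most $\bar\delta$. So \eqref{eq:avg} holds as well.

Across $J_1\cup J_2\cup J_3$, an exact solution moves from a value $w$ to $e^{-M}(e^{pM}w^p-pA_2)_+^{1/p}=\Phi_2(w)$. Across $J_4$, it moves from $w$ to $\Phi_1(w)$. Therefore
\[
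v(jL)=\Psi_\varepsilon^j(v(0)),\qquad\text{where}\quad\Psi_\varepsilon(w)\coloneqq\Phi(e^{-4\bar\delta\varepsilon}w).
\]
Let $j$ be an integer with $1\le j\le N(v_0)$, so that $\Phi^{j-1}(v_0)>0$. By continuity, there is a finite $w\le v_0$ with $\Psi_\varepsilon^{j-1}(w)>0$ for all small $\varepsilon$. The exact solution starting at $w$ is positive at time $(j-1)L$. It stays positive until $jL-3\varepsilon$, because $\alpha_2=0$ in between. Letting $\varepsilon\to0$ gives $T^*(v_0)\ge jL$. This proves (ii), including the case $N(v_0)=\infty$.

Finally, if $r\ge1$ and $v_0\ge R$, then $\Phi^j(v_0)\ge R$ for all $j$, so $T^*(v_0)=\infty$ by (ii). Together with (i), this gives both equivalences in (iii). If $r>1$ and $v_0>R$, choose $w\in(R,v_0]$ with $\Phi(w)>w$, and then choose $\varepsilon$ with $\Psi_\varepsilon(w)\ge w$. The exact solution starting at $v_0$ satisfies $v(jL)\ge w$ for all $j$. The extremal system \eqref{eq:ext} with these coefficients is the required example.
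\end{proof}

\begin{Remark}
In terms of the original data, the condition $r<1$ reads
\[
\bar\delta<\frac1{\kappa L}\ln\Big(1+e^{-\kappa M}(qA_1)^\theta(pA_2)^{1-\theta}\Big).
\]
For constant coefficients, the tolerable $\delta_1$ grows linearly when both gains are scaled up. Under persistent excitation with a fixed window, it grows only logarithmically.
\end{Remark}

For positive constants $\bar\alpha_1,\bar\alpha_2$, let $h(w)=\bar\alpha_1w^q+\bar\alpha_2w^{-p}$. This function decreases on $(0,w^\star]$ and increases on $[w^\star,\infty)$, where
\[
w^\star=\Big(\frac{p\bar\alpha_2}{q\bar\alpha_1}\Big)^{\frac1{p+q}},\qquad \delta^\star\coloneqq h(w^\star)=\frac1\kappa(q\bar\alpha_1)^\theta(p\bar\alpha_2)^{1-\theta}.
\]
When $\bar\delta\ge\delta^\star$, let $R_0$ be the smallest root of $h(w)=\bar\delta$. Shrinking the window shows that the formulas of \cite{GP} extend to all exponents.

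\begin{Corollary}\label{cor:const}
Let \eqref{eq:lyap} hold with constants $\alpha_i=\bar\alpha_i>0$ and $\delta_1=\bar\delta\ge0$, and put $r_0=\bar\delta/\delta^\star$. If $r_0<1$, the origin is FxTS on $\mathbb R^n$ with time $\arccos(-r_0)/\big(\kappa\delta^\star\sqrt{1-r_0^2}\big)$. If $r_0\ge1$ and $0<k<1$, it is FxTS on $\{V\le k^\mu R_0\}$ with time $k/\big((1-k)\kappa\delta^\star\big)$, and this set is forward invariant.
\end{Corollary}

\begin{proof}
Theorem~\ref{th:main} applies for every $L>0$ with $A_i=\bar\alpha_iL$ and $M=0$. Then $\Gamma=\kappa\delta^\star L$ and $r\ge r_0$, and $r\to r_0$ as $L\to0$.

Let $r_0<1$. For small $L$, the laws of cosines and sines give $\cos\beta=(1+\Gamma^2-E^2)/(2\Gamma)$ and $\sin\omega=\Gamma\sin\beta/E$, with $\omega$ acute. Hence $\beta\to\arccos(-r_0)$ and $\omega/L\to\kappa\delta^\star\sqrt{1-r_0^2}$. The time in \eqref{eq:DT} therefore tends to the stated value.

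Let $r_0\ge1$ and $0<U<R_0$. Since $\ln Q(U)/(\kappa L)\to h(U)>\bar\delta$, we have $Q(U)>E$ for small $L$. The minimizer of $Q$ is $w^\star\ge R_0$, so $U_*>U$ and $R\ge\Phi_1(U)\to U$. Thus $\liminf_{L\to0}R\ge R_0$. Apply Theorem~\ref{th:main}(i) with any $k'\in(k,1)$, let $L\to0$, and then let $k'\to k$. Invariance follows from $e^{2\bar\delta L}\to1$.
\end{proof}

For $p=q$ we have $\delta^\star=2\sqrt{\bar\alpha_1\bar\alpha_2}$ and $\kappa=1/(2\mu)$, so Corollary~\ref{cor:const} contains Lemma~\ref{lem:GP}.

\vspace{2pt}
\noindent\textbf{Exact settling time for gains bounded below}: When the gains have positive lower bounds, the effect of $M$ can be computed exactly. Define
\[
h_M(z)=\min_{0\le m\le M}h(e^mz),\qquad \Theta_M(v)=\int_0^v\frac{dz}{z\,(h_M(z)-\bar\delta)},
\]
with $\Theta_M(v)=\infty$ if $h_M-\bar\delta$ has a zero in $(0,v]$. The case $M=0$ is the usual separation of variables \cite{lu}, evaluated for $p=q$ in \cite{GP,GAP}. The new content of the next result is the case $M>0$.

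We use Skorokhod's reflection \cite{skorokhod}. Under \eqref{eq:avg}, put $Y(t)=\Delta(t)-\bar\delta t$ and $m(t)=Y(t)-\min_{0\le s\le t}Y(s)$. The running minimum is locally absolutely continuous and nonincreasing. Hence $m(0)=0$, $0\le m\le M$ and $\dot m\ge\delta_1-\bar\delta$ almost everywhere. While a subsolution $v$ is positive, $z=e^{-m}v$ therefore satisfies
\begin{equation}\label{eq:reflect}
\frac{\dot z}{z}\le\bar\delta-\alpha_1(e^mz)^q-\alpha_2(e^mz)^{-p},\qquad z(0)=v(0),\qquad z\le v\le e^Mz.
\end{equation}

\begin{Theorem}\label{th:point}
Consider the class of systems satisfying \eqref{eq:lyap} with $\alpha_i(t)\ge\bar\alpha_i>0$ and \eqref{eq:avg}, where $\bar\delta$ is any real number. Then $T^*(v_0)=\Theta_M(v_0)$ for all $v_0\in(0,\infty]$, and the origin is FxTS on $\{V\le v_0\}$ whenever this value is finite. In particular:
\begin{itemize}
\item[(i)] If $\bar\delta<\delta^\star$, then $T^*(\infty)=\Theta_0(\infty)+\dfrac{M}{\delta^\star-\bar\delta}<\infty$.
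\item[(ii)] If $\bar\delta\ge\delta^\star$, then $T^*(v_0)=\Theta_0(e^Mv_0)$, which is finite if and only if $v_0<e^{-M}R_0$.
\end{itemize}
\end{Theorem}

\begin{proof}
It suffices to treat finite $v_0$. By \eqref{eq:reflect}, $\dot z\le z(\bar\delta-h_M(z))$. If $\Theta_M(v_0)<\infty$ and $v(0)\le v_0$, then $z$ is nonincreasing and vanishes by time $\Theta_M(v_0)$. This gives $T^*(v_0)\le\Theta_M(v_0)$. It also gives $v(t)\le e^Mv(0)$, and hence Lyapunov stability.

For the reverse inequality, note that the minimum defining $h_M(z)$ is attained at $m^\star(z)=\min\{M,(\ln(w^\star/z))_+\}$, which is Lipschitz in $z$. For $\varepsilon>0$, solve
\[
\dot z=z\big(\bar\delta-h(e^{m}z)\big),\qquad m=\min\{t/\varepsilon,\,m^\star(z)\},\qquad z(0)=v_0,
\]
keeping $z$ and $m$ constant if $z$ reaches zero. Then $m(t)$ is locally Lipschitz with values in $[0,M]$, so $\delta_1=\bar\delta+\dot m$ satisfies \eqref{eq:avg}. Moreover, $v=e^mz$ is the exact solution starting at $v_0$ for the coefficients $(\bar\alpha_1,\bar\alpha_2,\delta_1)$.

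For $t\ge M\varepsilon$ we have $\dot z=z(\bar\delta-h_M(z))$. So, for small $\varepsilon$, $v$ vanishes at time $M\varepsilon+\Theta_M(z(M\varepsilon))$, and $z(M\varepsilon)\to v_0$ as $\varepsilon\to0$. The function $\Theta_M$ is continuous with values in $[0,\infty]$, because its integral diverges at the first zero of the locally Lipschitz function $h_M-\bar\delta$. Hence $T^*(v_0)\ge\Theta_M(v_0)$.

Lastly, $h_M(z)$ equals $h(e^Mz)$ for $z\le e^{-M}w^\star$, equals $\delta^\star$ on $[e^{-M}w^\star,w^\star]$, and equals $h(z)$ for $z\ge w^\star$. Splitting the integral at these points gives (i) and (ii).
\end{proof}

\vspace{2pt}
\noindent\textbf{Robustness perspective}: The robustness result in \cite[Corollary 1]{GP} is global when the disturbance has a uniformly small linear growth constant. Integrability in time can replace this smallness. Consider
\begin{equation}\label{eq:pert}
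\dot x=f(t,x)+\psi(t,x),\qquad\|\psi(t,x)\|\le\ell(t)\|x\|,
\end{equation}
where $\psi$ satisfies the Carath\'eodory conditions.

\begin{Corollary}
Let \eqref{eq:lyap} hold for $f$ with $\alpha_i(t)\ge\bar\alpha_i>0$ and $\delta_1=0$, and let $\|x\|\,\|\nabla V(x)\|\le cV(x)$ for some $c>0$ and all $x$. If $\ell\in L^s(\mathbb R_+)$ for some $1\le s<\infty$, then the origin of \eqref{eq:pert} is FxTS on $\mathbb R^n$. For $s=1$, the time can be taken as $\frac1{\delta^\star}\big(\frac{\pi}{2\kappa}+c\int_0^\infty\ell\big)$.
\end{Corollary}

\begin{proof}
System \eqref{eq:pert} satisfies \eqref{eq:lyap} with $\delta_1=c\ell$. For any $\bar\delta\in(0,\delta^\star)$, we have $c\ell\le\bar\delta+\bar\delta^{1-s}(c\ell)^s$. So \eqref{eq:avg} holds with a finite $M$, and Theorem~\ref{th:point}(i) applies. For $s=1$, take $\bar\delta=0$ and $M=c\int_0^\infty\ell$. Corollary~\ref{cor:const}, applied to \eqref{eq:ext} with constant coefficients, gives $\Theta_0(\infty)\le\pi/(2\kappa\delta^\star)$.
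\end{proof}

\section{Control Synthesis under Input Constraints}
We now let the input constraints vary in time, which includes actuator outages. Consider
\begin{equation}\label{eq:control}
\dot x=f(t,x)+g(t,x)u,\qquad u\in\mathcal U(t),
\end{equation}
where each $\mathcal U(t)$ is a nonempty polytope. The goal set is $S_G=\{x\;|\;h_G(x)\le0\}$, with $h_G$ continuously differentiable. For $x\notin S_G$, we use the QP of \cite{GP,GAP} with scheduled gains: minimize a strictly convex quadratic cost in the input $u\in\mathcal U(t)$ and a slack $d\in\mathbb R$, subject to
\begin{equation}\label{eq:QP}
\nabla h_G^T(f+gu)\le d\,h_G-\alpha_1(t)h_G^{\gamma_1}-\alpha_2(t)h_G^{\gamma_2}.
\end{equation}
As observed in \cite{GP}, the slack makes this problem feasible. With bounded inputs, a useful bound on $d$ can typically be expected only on a sub-level set of $h_G$. The next result needs no more than that. It covers the QP feedback whenever its optimal slack is at most $\delta_1(t)$ on such a set.

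\begin{Theorem}\label{th:control}
Let $\alpha_1,\alpha_2,\delta_1$ satisfy \eqref{eq:PE} and \eqref{eq:avg} with $\bar\delta\ge0$, and put $R=\infty$ if $r<1$. Suppose that a feedback $u(t,x)\in\mathcal U(t)$ satisfies \eqref{eq:QP} with $d=\delta_1(t)$ whenever $0<h_G(x)\le c$. Let $x(\cdot)$ be a closed-loop Carath\'eodory solution that exists until it meets $S_G$, or for all time if it does not. If
\[
0<h_0\coloneqq h_G(x(0))<\min\{R,\ e^{-M-2\bar\delta L}c\},
\]
then $x(\cdot)$ reaches $S_G$ by the finite time $(N(h_0)+1)L$, and $h_G(x(t))<c$ until then.
\end{Theorem}

\begin{proof}
The function $v=h_G(x(\cdot))$ is a subsolution as long as $0<v\le c$. On such an initial interval, Lemmas~\ref{lem:window} and~\ref{lem:count} give $v\le e^{M+2\bar\delta L}h_0<c$. Hence $v$ cannot reach $c$ before it reaches zero. By Lemma~\ref{lem:count}, $N(h_0)<\infty$. By Lemma~\ref{lem:window}, $v$ cannot be positive on all of $[0,(N(h_0)+1)L]$.
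\end{proof}

\vspace{2pt}
\noindent\textbf{Numerical examples}: Take $p=q=\frac12$, $L=1$, $A_1=A_2=2$ and $M=0$. Then $a=b=\Gamma=1$ and $E^2=e^{\bar\delta/2}$. In the variable $w=\sqrt v$, the map $\Phi$ becomes $w\mapsto(1-1/(E^2w))_+$. The exact threshold is $\bar\delta<4\ln2\approx2.77$, whereas the mean gains inserted in Lemma~\ref{lem:GP} would suggest $\bar\delta<4$.

For $\bar\delta=2\ln(9/2)\approx3.01$, the map has the fixed points $w=\frac13$ and $w=\frac23$. Thus $R=\frac19$, and from any larger value of $V$ some system in the class fails to converge.

For $\bar\delta=2\ln3$, the triangle has sides $1,\sqrt3,1$, so $\beta=2\pi/3$, $\omega=\pi/6$ and $N(\infty)=5$. This agrees with the orbit $\infty,1,\frac23,\frac12,\frac13,0$. The worst-case settling time lies between $5$ and $6$.

To illustrate Theorem~\ref{th:control}, consider the scalar system $\dot x=x+u$ with $h_G=x^2$ and $|u|\le u_{\max}\chi(t)$, where $u_{\max}>2$. The signal $\chi(t)\in\{0,1\}$ equals $1$ on at least half of every unit interval. With constant positive gains, an outage forces $d\ge\alpha_2/|x|$. The slack is then unbounded near the goal, and Lemma~\ref{lem:GP} does not apply. With $\alpha_1=\alpha_2=4\chi$, the input $u=-2\chi(1+x^2)\operatorname{sign}x$ satisfies \eqref{eq:QP} with $d=2<2\ln3$. It is admissible for $x^2\le c=u_{\max}/2-1$. Hence every state with $x(0)^2<c/81$ reaches the goal by time $6$, for every such outage pattern.

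\section{Conclusion}
For persistently exciting gains and a linear coefficient bounded on average by a nonnegative constant, we obtained the exact threshold and the exact worst-case domain of FxTS, for all exponents $0<\gamma_2<1<\gamma_1$. The worst-case settling time was determined to within one window, and exactly for gains bounded below pointwise. The same estimates give a reaching time under time-varying input constraints.

It remains open whether the lower bound in \eqref{eq:two} is always the true value. It would also be useful to know the exact threshold when the two gains have different window lengths, or when they obey pointwise upper bounds that exclude short pulses.

\appendices

\section{Proof of Lemma \ref{lem:hardy}}\label{app:hardy}
\begin{proof}
While a subsolution $v$ is positive, define
\begin{equation}\label{eq:split}
\zeta(t)=\int_0^t\alpha_2v^{-p},\qquad \xi=\Delta-\ln v-\zeta,\qquad\text{so that}\quad v=e^{\Delta-\xi-\zeta}.
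\end{equation}
By \eqref{eq:scalar}, $\dot\xi\ge\alpha_1v^q$. Hence $\xi$ and $\zeta$ are nondecreasing, and
\begin{equation}\label{eq:pair}
\frac{d}{dt}e^{q\xi}\ge q\alpha_1e^{q(\Delta-\zeta)},\qquad -\frac{d}{dt}e^{-p\zeta}=p\alpha_2e^{p(\xi-\Delta)},
\end{equation}
with equality in the first relation for an exact solution. Put $F=e^{q\xi}$, $\varphi_0=e^{-q\zeta}$ and $G=e^{-p\zeta}=\varphi_0^{P-1}$. Then
\[
\dot F\ge\rho_1\varphi_0,\qquad-\dot G=\rho_2F^{P-1},\qquad F(0)=v(0)^{-q},\qquad 0<G\le G(0)=1.
\]

First, suppose that $v(0)\le v_0$ and $v(T)>0$. Then $v>0$ on $[0,T]$, and $F(t)\ge\int_{[0,t]}\varphi_0\,d\lambda$. For $\varphi\ge0$, H\"older's inequality gives
\[
\Big(\int_{[0,t]}\varphi\,d\lambda\Big)^P\le F(t)^{P-1}\int_{[0,t]}\frac{\varphi^P}{G}\,d\lambda.
\]
Multiply by $\rho_2$, integrate, and exchange the order of integration to get
\[
\int_0^T\rho_2\Big(\int_{[0,t]}\varphi\,d\lambda\Big)^Pdt\le\int_{[0,T]}\varphi^P\,\frac{G-G(T)}{G}\,d\lambda\le(1-G(T))\int_{[0,T]}\varphi^P\,d\lambda.
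\]
Thus $\Lambda(v_0,T)<1$.

Next, let $v_0<\infty$, and suppose that the exact solution starting at $v_0$ first vanishes at $T_0\le T$. On $[0,T_0)$, the function $F(t)=\int_{[0,t]}\varphi_0\,d\lambda$ is bounded. Hence $\varphi_0=Fv^qe^{-q\Delta}\to0$ and $G\to0$ as $t\uparrow T_0$. Integration by parts gives
\[
\int_0^{T_0}\rho_2F^P\,dt=-\int_0^{T_0}F\dot G\,dt=F(0)+\int_0^{T_0}G\rho_1\varphi_0\,dt=\int_{[0,T_0)}\varphi_0^P\,d\lambda>0.
\]
Testing the operator with $\varphi_0$, extended by zero, shows that $\Lambda(v_0,T)\ge1$.

Finally, if every subsolution vanishes by time $T$, then $\Lambda(v_0,T)\ge1$ for all finite $v_0$. Separating the point mass by the triangle inequality gives $\Lambda(v_0,T)\le\Lambda(\infty,T)+\big(v_0^{-p}\int_0^T\rho_2\big)^{1/P}$. Letting $v_0\to\infty$ yields $\Lambda(\infty,T)\ge1$.
\end{proof}

\section{Proof of Lemma \ref{lem:window}}\label{app:window}
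\begin{proof}
The claim is trivial if $v(t)=0$, and it follows from \eqref{eq:avg} if $t<L$. So assume that $v>0$ on $[0,t]$ and $(j+1)L\le t<(j+2)L$. By \eqref{eq:reflect}, $z$ is a positive subsolution for the coefficients $(\alpha_1,e^{-pM}\alpha_2,\bar\delta)$, and $v(t)\le e^{M+\bar\delta L}z((j+1)L)$. It is therefore enough to show that
\begin{equation}\label{eq:goal}
z((j+1)L)\le e^{\bar\delta L}\,\Phi^j(z(0)).
\end{equation}

Apply the splitting \eqref{eq:split} to $z$ and its coefficients, so that $z(\tau)=e^{\bar\delta\tau-\xi(\tau)-\zeta(\tau)}$ with $\xi,\zeta$ nondecreasing. The two gains can act in any order inside a window. To remove the dependence on this order, we replace $\xi$ by an envelope over the preceding window and $\zeta$ by an envelope over the following one:
\begin{align*}
\xi_i&=\min_{0\le\sigma\le L}\{\xi(iL-\sigma)+\bar\delta\sigma\}, && 1\le i\le j+1,\\
\zeta_i&=\max_{0\le\sigma\le L}\{\zeta(iL+\sigma)-\bar\delta\sigma\}, && 0\le i\le j.
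\end{align*}
Define $U_i=e^{\bar\delta iL-\xi_i-\zeta_i}$ for $1\le i\le j$, and $S_i=e^{\bar\delta iL-\xi_i-\zeta_{i-1}}$ for $1\le i\le j+1$. Fix $1\le i\le j$ and $\sigma\in[0,L]$.

First, we claim that every $\tau\in[iL-\sigma,(i+1)L-\sigma]$ satisfies
\[
\bar\delta(\tau+\sigma)-\zeta(\tau)\ge\bar\delta iL-\zeta_i.
\]
For $\tau\le iL$, this holds because $\tau+\sigma\ge iL$ and $\zeta(\tau)\le\zeta(iL)\le\zeta_i$. For $\tau\ge iL$, it holds because $\zeta(\tau)\le\zeta_i+\bar\delta(\tau-iL)$. Multiply the first relation in \eqref{eq:pair} by $e^{q\bar\delta\sigma}$ and integrate over this interval of length $L$. By \eqref{eq:PE},
\[
e^{q(\xi((i+1)L-\sigma)+\bar\delta\sigma)}\ge e^{q(\xi(iL-\sigma)+\bar\delta\sigma)}+b\,e^{q(\bar\delta iL-\zeta_i)}.
\]
Minimizing over $\sigma$ gives
\begin{equation}\label{eq:step1}
e^{q\xi_{i+1}}\ge e^{q\xi_i}(1+bU_i^q).
\end{equation}

Next, we claim that every $\tau\in[(i-1)L+\sigma,iL+\sigma]$ satisfies
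\[
\xi(\tau)-\bar\delta(\tau-\sigma)\ge\xi_i-\bar\delta iL.
\]
For $\tau\ge iL$, this holds because $\tau-\sigma\le iL$ and $\xi(\tau)\ge\xi(iL)\ge\xi_i$. For $\tau\le iL$, it holds because $\xi(\tau)+\bar\delta(iL-\tau)\ge\xi_i$. Multiply the second relation in \eqref{eq:pair}, whose gain is now $e^{-pM}\alpha_2$, by $e^{p\bar\delta\sigma}$ and integrate over this interval. By \eqref{eq:PE},
\[
e^{-p(\zeta((i-1)L+\sigma)-\bar\delta\sigma)}\ge e^{-p(\zeta(iL+\sigma)-\bar\delta\sigma)}+a\,e^{p(\xi_i-\bar\delta iL)}.
\]
Minimizing over $\sigma$ gives
\begin{equation}\label{eq:step2}
e^{-p\zeta_{i-1}}\ge e^{-p\zeta_i}(1+aU_i^{-p}).
\end{equation}

Since $S_i=U_ie^{\zeta_i-\zeta_{i-1}}$, inequality \eqref{eq:step2} says that $S_i^p\ge U_i^p+a$, so $U_i\le\Phi_2(S_i)$. Since $S_{i+1}=e^{\bar\delta L}U_ie^{\xi_i-\xi_{i+1}}$, inequality \eqref{eq:step1} says that $S_{i+1}\le e^{\bar\delta L}\Phi_1(U_i)$. Together, these give
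\[
e^{-\bar\delta L}S_{i+1}\le\Phi\big(e^{-\bar\delta L}S_i\big),\qquad 1\le i\le j.
\]
At the start, $\xi_1\ge\xi(0)$ and $\zeta_0\ge\zeta(0)$, so $e^{-\bar\delta L}S_1\le z(0)$. At the end, $\xi_{j+1}\le\xi((j+1)L)$ and $\zeta_j\le\zeta((j+1)L)$, so $z((j+1)L)\le S_{j+1}$. As $\Phi$ is nondecreasing, \eqref{eq:goal} follows by iteration.
\end{proof}

\section{Proof of Lemma \ref{lem:count}}\label{app:count}
\begin{proof}
We have $\Phi(v)=0$ for $v\le e^{-\bar\delta L}a^{1/p}$. For larger finite $v$, the value $U=\Phi_2(e^{\bar\delta L}v)$ increases strictly with $v$ and ranges over $(0,\infty)$. From $e^{\bar\delta L}v=U(1+aU^{-p})^{1/p}$ and $\Phi(v)=U(1+bU^q)^{-1/q}$, we get
\[
\frac{\Phi(v)}{v}=\Big(\frac{E}{Q(U)}\Big)^{1/\kappa}.
\]
In view of the shape of $Q$, this proves all the assertions that compare $\Phi(v)$ with $v$. It also gives $U_*=\Phi_2(e^{\bar\delta L}R)$ when $r\ge1$. It remains to count the iterates.

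First, let $r<1$ and $j\ge1$. Consider the $3$-periodic coefficients $(\alpha_1,\alpha_2,\delta_1)$ equal to $(b/q,0,0)$ on $[0,1)$, to $(0,0,\bar\delta L)$ on $[1,2)$, and to $(0,a/p,0)$ on $[2,3)$. Their exact solutions satisfy $\Phi_1(v(3j))=\Phi^j(\Phi_1(v(0)))$, which increases to $\Phi^{j+1}(\infty)$ as $v(0)\to\infty$. By Lemma~\ref{lem:hardy}, $\Phi^{j+1}(\infty)>0$ if and only if $\Lambda(\infty,3j)<1$.

In the $l$-th period, $\rho_1$ has mass $be^{q\bar\delta L(l-1)}$, and $\rho_2$ has mass $ae^{-p\bar\delta Ll}$ on a later interval. By Jensen's inequality, it suffices to test the Hardy operator on functions that are constant on each period. Normalizing by these masses, and using $1/P=1-\theta$, we find that $\Lambda(\infty,3j)=\|K\|_P$. Here $K$ is the lower triangular $j\times j$ matrix with entries
\[
K_{il}=\big(ae^{-p\bar\delta Li}\big)^{1-\theta}\big(be^{q\bar\delta L(l-1)}\big)^{\theta}=\Gamma E^{\,l-i-1},\qquad l\le i.
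\]
Thus
\begin{equation}\label{eq:matrix}
\Phi^{j+1}(\infty)>0\iff\|K\|_P<1.
\end{equation}
If $\Gamma\ge E$, the case $j=1$ gives $N(\infty)=2$. This is the claim, since then $\beta=\omega$. So assume that $\Gamma<E$.

Reversing the order of the rows of $K$ preserves its $\ell^2$ and $\ell^P$ operator norms and produces a symmetric matrix. The $\ell^2$ norm of a symmetric matrix is its spectral radius, which is at most any operator norm. Hence
\begin{equation}\label{eq:norms}
\|K\|_2\le\|K\|_P.
\end{equation}
Now $K=\Gamma(EI-Z)^{-1}$, where $Z$ is the lower shift matrix. So $\|K\|_2<1$ if and only if $(EI-Z)^T(EI-Z)-\Gamma^2I$ is positive definite. This matrix is tridiagonal, with off-diagonal entries $-E$. Its diagonal entries equal $E^2+1-\Gamma^2=2E\cos\omega$, except for the last, which equals $2E\cos\omega-1$. By the three-term recurrence, its leading minor of order $i<j$ is $E^i\sin((i+1)\omega)/\sin\omega$, and its determinant is
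\[
E^{j-1}\,\frac{E\sin((j+1)\omega)-\sin(j\omega)}{\sin\omega}=E^{j-1}\,\Gamma\,\frac{\sin(\beta-j\omega)}{\sin\omega}.
\]
The last equality uses the triangle relations $E\sin\omega=\Gamma\sin\beta$ and $E\cos\omega+\Gamma\cos\beta=1$.

Since $0<\omega<\pi$, the minors of order less than $j$ are all positive exactly when $j\omega<\pi$. In that case, the determinant is positive exactly when $j\omega<\beta$. As $\beta<\pi$, Sylvester's criterion shows that $\|K\|_2<1$ if and only if $j\omega<\beta$. By \eqref{eq:matrix} and \eqref{eq:norms}, $\Phi^{j+1}(\infty)=0$ for $j=\lceil\beta/\omega\rceil$. If $p=q$, then $P=2$, and $\Phi^{j+1}(\infty)>0$ for every smaller $j\ge0$. This proves (i).

Next, let $r\ge1$. Put $c_1=bU_*^q$ and $c_2=aU_*^{-p}$. Since $U_*$ does not exceed the minimizer of $Q$, we have $c_1\le\Gamma\le c_2$. Let $0<v<R$ with $\Phi(v)>0$, let $U=\Phi_2(e^{\bar\delta L}v)$, and set
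\[
s=(v/R)^{1/\mu},\qquad y=(U/U_*)^{1/\mu},\qquad s'=(\Phi(v)/R)^{1/\mu}.
\]
All three numbers lie in $(0,1)$. Divide the identities $(e^{\bar\delta L}v)^p=U^p+a$ and $\Phi(v)^{-q}=U^{-q}+b$ by their values at $v=R$ to obtain
\[
s^{\mu p}=\frac{y^{\mu p}+c_2}{1+c_2},\qquad\Big(\frac1{s'}\Big)^{\mu q}=\frac{(1/y)^{\mu q}+c_1}{1+c_1}.
\]
Since $\mu p\ge1$ and $\mu q\ge1$, convexity gives $s\ge(y+c_2)/(1+c_2)$ and $1/s'\ge(1/y+c_1)/(1+c_1)$. With $c_1\le\Gamma\le c_2$, these imply
\[
1-y\ge(1+\Gamma)(1-s),\qquad\frac{s'}{1-s'}\le(1+\Gamma)\frac{y}{1-y}.
\]
Consequently,
\[
\frac{s'}{1-s'}\le\frac{1+\Gamma}{1-y}-(1+\Gamma)\le\frac{s}{1-s}-\Gamma.
\]
Starting from $v=k^\mu R$, it follows that $\Phi^j(v)>0$ with $j\ge1$ forces $j\Gamma<k/(1-k)$. This proves (ii).
\end{proof}

\end{document}
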